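# Cluster analysis of longitudinal profiles with scheduled visits: the asymptotically minimal number of measurements

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine, to first order, how many measurements are needed to sort $n$ longitudinal profiles into subgroups when visits may be scheduled from earlier responses but must move forward in time. Each subject has its own curve, drawn from a distribution with compact support. Subgroups are separated by a known margin in the supremum norm, and responses are conditionally independent draws from a known exponential family. To misclassify less than a fraction $\varepsilon$ of the subjects, where $1/n\le\varepsilon\to0$, the optimal expected number of measurements is $\Gamma n\log(1/\varepsilon)$ among procedures that give each subject $O(\log(1/\varepsilon))$ visits. This restriction is unnecessary when each subgroup has a single curve. The constant $\Gamma$ is the value of a noise-free control problem, and it can exceed the constant of Chernoff's theory of sequential design. If a vanishing fraction of the cohort is followed first, $\Gamma$ can be approached without knowing the curves, their distribution or the number of subgroups.

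**Keywords and phrases:** Exact recovery, longitudinal data, optimal stopping, sequential design, subgroup identification.

## 1. Introduction

Many longitudinal studies aim to find groups of subjects with similar trajectories, such as patients whose disease follows the same course. Each point on a trajectory requires a visit, and visits are costly. It is therefore important to know how few of them suffice, and when they should take place.

One line of work takes the visit times as given. Zhu and Qu [22] fuse subject-wise B-spline coefficients through a concave pairwise penalty, of the kind used in [13]. Their method accepts unbalanced data and selects the number of subgroups. Its theory keeps the number of subjects fixed while every subject is measured increasingly often, and it leaves correlated and binary responses for future study. Related results for given designs appear in [18, 19, 20], and [3, 14] give sharp recovery thresholds for Gaussian mixtures. Another line of work chooses the visit times, either in advance [8, 11] or from each patient's history [16]. These design criteria do not give the smallest cost over all schedules.

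The classical tool for that question is Chernoff's theory of sequential design [4], developed further in [1, 5, 10, 15]. Adaptive sampling has also been studied for clustering [6, 21]. In this theory one first guesses the truth, then performs the experiments that best confirm the guess, and returns to other experiments if it was wrong.

However, a longitudinal study cannot return. A subject who was not measured at age 50 cannot be measured at that age after being seen at 60. Order constraints have been studied for regret in bandit problems [2, 7]. To our knowledge, their effect on the optimal cost of identification has not been determined.

In this paper, we find this cost to first order for compact, separated subgroups of curves with exponential-family responses. Time order imposes two constraints. The first is that a schedule cannot anticipate the curve. The second is less evident. Any two curves from different subgroups have a *deadline*, after which they are too close to be told apart. Every subject must rule out one of the two by that time, even a subject who clearly belongs to a third subgroup.

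We prove that these are the only additional constraints. The lower bound covers all procedures whose number of visits per subject is of the optimal order, and all procedures whatever when each subgroup has a single curve. The matching procedure learns the subgroups from a small pilot. For $K$ equally likely curves with Gaussian errors, the largest possible ratio of our constant to Chernoff's lies between $2K-3$ and $2K$.

Section 2 describes the model. Section 3 presents the constant, the procedure and the main theorems. Section 4 gives two examples, and Section 5 discusses the scope of the results. Proofs are in the appendix.

## 2. A subject-wise model with scheduled visits

Let $\{p_\mu\}$ be a known regular one-parameter natural exponential family, indexed by its mean. Let $\mathcal M$ be a known compact interval in the interior of the range of means. Write $I(\mu,\nu)$ for the Kullback–Leibler divergence $\int p_\mu\log(p_\mu/p_\nu)$. Bernoulli and Poisson responses are included, and for Gaussian responses $I(\mu,\nu)=(\mu-\nu)^2/(2\sigma^2)$.

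Subject $i$ has a continuous curve $f_i:[0,1]\to\mathcal M$, and $f_1,\dots,f_n$ are independent with distribution $Q$. The subject is seen at times $x_{i1}\le\dots\le x_{in_i}$, with ties allowed. Given the curves and all earlier data,

$$y_{ij}\sim p_{f_i(x_{ij})}.\tag{2.1}$$

Let $N=\sum_i n_i$, and let $f$ denote a generic draw from $Q$. We assume the following throughout.

**(C1).** The support $\mathcal F$ of $Q$ is compact in the supremum norm.

**(C2).** The set $\mathcal F$ is partitioned into subgroups $\mathcal F_1,\dots,\mathcal F_K$, with $K\ge2$. For a known $b>0$, curves in different subgroups are at distance greater than $b$. Any two curves in the same subgroup are joined by a finite chain in $\mathcal F$ with steps shorter than $b$.

Two curves in different subgroups are called *rivals*. When $\mathcal F_k=\{f_{(k)}\}$ for every $k$, we recover the subgroup structure of [22], which we call *homogeneous*. In general, variation within a subgroup induces within-subject correlation, whose form is left unspecified.

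A *procedure* works in steps. Using all previous data and an independent random seed, it either stops or selects a subject and a time no earlier than that subject's last visit. Each subject has its own clock, so enrollment may be staggered. On stopping, the procedure labels every subject with a positive integer.

We fix $Q$ and let $n\to\infty$. Let $1/n\le\varepsilon=\varepsilon_n\to0$ and $L=\log(1/\varepsilon)$. A procedure *succeeds* if, after the best permutation of the labels $1,\dots,K$, fewer than $n\varepsilon$ subjects are mislabeled. For $\varepsilon=1/n$, success means exact recovery.

## 3. Methodology and theory

### 3.1. Visit plans and deadlines

We represent a schedule by a finite measure $w$ on $[0,1]$, in which unit mass stands for $L$ visits. Its total mass is $|w|$. The evidence that a subject with curve $g$ provides against a curve $h$ by time $t$ is

$$D_w(g,h;t)=\int_{[0,t]}I\{g(x),h(x)\}\,w(dx).$$

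A *plan* assigns a measure $w_g$ to each $g\in\mathcal F$, so that $w_g([0,t])$ is a Borel function of $g|_{[0,t]}$ for every $t$. Thus a plan sees the past of the curve without noise, but does not see its future.

For rivals $g',g''$ and $0<\gamma\le b$, define the deadline

$$\tau_\gamma(g',g'')=\max\{t\in[0,1]:|g'(t)-g''(t)|\ge\gamma\}.$$

A plan is *admissible* if there is such a $\gamma$ for which, for $Q$-almost every $g$ and all rivals $g',g''$,

$$\max_{h\in\{g',g''\}}D_{w_g}\{g,h;\tau_\gamma(g',g'')\}\ge1.\tag{3.1}$$

Decreasing $\gamma$ weakens this requirement. Our constant is

$$\Gamma=\inf\{E|w_f|:\ w\text{ is an admissible plan}\}.\tag{3.2}$$

It is positive and finite, as shown in Appendix A.1.

To interpret (3.1), suppose that a subject with curve $g$ passes the deadline without ruling out $g'$ or $g''$. Subjects with either of those curves produce similar early data with probability much larger than $\varepsilon$. They receive the same schedule and cannot be separated later. A maximum of two divergences also occurs in sequential testing with an indifference zone [12, 17]. Here it results from time order.

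For comparison, define Chernoff's constant

$$\Gamma_0=E\,c(f),\qquad c(g)=\inf\{|w|:D_w(g,h;1)\ge1\text{ for all rivals }h\text{ of }g\}.$$

For finitely many known curves, this is the optimal constant when visits can be made in any order [4, 15]. Taking $g''=g$ in (3.1) shows that $\Gamma\ge\Gamma_0$.

### 3.2. A pilot-based grouping approach

Choose an integer resolution $M$. Let $\mathcal T=\{0,2^{-M},\dots,1\}$ and $J=|\mathcal T|$, and write $\|\cdot\|_{\mathcal T}$ for the maximum norm on this grid. Let $\mathcal Y\subset\mathcal M$ consist of $O(M)$ points, with every point of $\mathcal M$ within $1/(2M)$ of one of them. All sample means below are clipped to $\mathcal M$.

A *rule* $a$ specifies numbers $a_t(q)\ge0$ for $t\in\mathcal T$ and $q\in\mathcal Y^{\mathcal T}$. We require that $a_t(q)$ depend only on the coordinates of $q$ strictly before $t$, and that $\sum_ta_t(q)\le\sqrt M$. For $h\in\mathcal M^{\mathcal T}$, define a score and a cost by

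$$S_a(q,h)=\sum_{t\in\mathcal T}a_t(q)I\{q(t),h(t)\},\qquad C_r(a,h)=\max_{q:\|q-h\|_{\mathcal T}\le r}\ \sum_{t\in\mathcal T}a_t(q).$$

A rule is *decisive* for a collection of labeled vectors if

$$\max\{S_a(q,h'),S_a(q,h'')\}\ge1\tag{3.3}$$

for every $q$ and all $h',h''$ with different labels. The decisive rules form a compact subset of a Euclidean space.

**Algorithm 1.**

1. *Pilot.* Measure each of the first $n_*=\lceil\varepsilon^{-1/2}\rceil$ subjects $\lceil M^3L\rceil$ times at every $t\in\mathcal T$. Let $\hat f_i$ be the vector of sample means.
2. *Pairwise grouping.* Join two pilot subjects if $\|\hat f_i-\hat f_{i'}\|_{\mathcal T}\le b$. Label the connected components $1,\dots,\hat K$.
3. *Choice of rule.* Among rules that are decisive for the labeled $\hat f_i$, let $\hat a$ minimize $\hat C(a)=n_*^{-1}\sum_{i\le n_*}C_{2/M}(a,\hat f_i)$. Take $\hat a=0$ if there is no such rule.
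4. *Follow-up.* For each remaining subject, go through $t\in\mathcal T$ in increasing order. Make $m_t=\lceil(1+M^{-1/4})\hat a_t(q)L+\sqrt L\rceil$ measurements, and let $q(t)$ be the point of $\mathcal Y$ nearest to their mean.
5. *Assignment.* Give the subject the label of a pilot vector minimizing $S_{\hat a}(q,\hat f_i)$.

The algorithm uses neither $Q$ nor $K$. Once the pilot is complete, all other subjects can be followed concurrently.

### 3.3. Asymptotic properties

We first give the lower bound, which applies even to procedures that know $Q$.

**Theorem 3.1.** *Assume (C1) and (C2). Suppose that a sequence of procedures succeeds with probability tending to one and, for some constant $\Lambda$, never gives a subject more than $\Lambda L$ visits. Then*

$$\liminf_{n\to\infty}\frac{EN}{nL}\ge\Gamma.$$

The constant $\Lambda$ may be arbitrarily large. The proof is given in Appendix A.2.

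For the upper bound, let $\alpha(r)=\inf_{g\in\mathcal F}Q\{\|f-g\|_\infty\le r\}$. This is positive for every $r>0$ by (C1).

**Theorem 3.2.** *Assume (C1) and (C2). For every $\eta>0$ there is an $M_0$, depending on $\eta$ and the model, with the following property. If $M=M_n\ge M_0$ satisfies*

$$2^M\le\log L\ \text{ for large }n,\qquad \log\{1/\alpha(1/(4M))\}=o(L),\tag{3.4}$$

*then, with probability tending to one, Algorithm 1 succeeds and $\hat K=K$. Moreover,*

$$\limsup_{n\to\infty}\frac{EN}{nL}\le\Gamma+\eta.$$

A constant $M$ satisfies (3.4) and gives every subject $O(L)$ visits. The two theorems therefore identify $\Gamma$ as the optimal constant in this class of procedures. In particular, the first-order cost of exact recovery is $\Gamma n\log n$ measurements.

Suppose that $\log\{1/\alpha(r)\}$ grows at most polynomially in $1/r$, as it does for homogeneous subgroups. Then the single choice $M=\lfloor\log_2\log L\rfloor$ gives $EN\le\{\Gamma+o(1)\}nL$. Theorem 3.2 is proved in Appendix A.3.

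### 3.4. Evaluation of the constant

For homogeneous subgroups, (3.2) becomes a program in $K$ measures. Let $\pi_k=Q\{f_{(k)}\}$, and let $T_{ll'}$ be the set of $t$ such that $f_{(l)}$ and $f_{(l')}$ differ somewhere on $[t,1]$.

**Corollary 3.1** (Homogeneous subgroups). *For homogeneous subgroups, $\Gamma$ is the infimum of $\sum_k\pi_k|w_k|$ subject to*

*(a) $w_k=w_l$ on $[0,t]$ whenever $f_{(k)}=f_{(l)}$ on $[0,t]$;*

*(b) $\max_{j\in\{l,l'\}}\int_{T_{ll'}}I(f_{(k)},f_{(j)})\,dw_k\ge1$ for all $k$ and all $l\ne l'$.*

*In this case Theorem 3.1 holds without a bound on the number of visits per subject.*

The next result gives a condition under which time order has no first-order cost.

**Corollary 3.2.** *Assume (C1) and (C2). Suppose that, for every $s>0$, no two distinct curves of $\mathcal F$ agree on $[0,s]$ and no rivals agree on $[1-s,1]$. Then $\Gamma=\Gamma_0$.*

This covers analytic curves, including polynomial growth curves with bounded random coefficients. It need not cover B-spline curves, which can share an initial or a final segment.

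For two ordered subgroups, the problem reduces to choosing one time for each subject.

**Corollary 3.3** (Optimal stopping). *Assume (C1) and (C2) with $K=2$. Suppose that $\mathcal F_1$ has a pointwise largest member $u$, that $\mathcal F_2$ has a pointwise smallest member $v$, and that $u<v$ on $[0,1]$. Put $\rho_g(t)=I\{g(t),v(t)\}$ for $g\in\mathcal F_1$ and $\rho_g(t)=I\{g(t),u(t)\}$ for $g\in\mathcal F_2$. Then*

$$\Gamma=\inf_T E\frac1{\rho_f(T)},\qquad \Gamma_0=E\min_{t\in[0,1]}\frac1{\rho_f(t)},$$

*where $T$ ranges over the $[0,1]$-valued stopping times of $f$.*

Thus Chernoff's constant corresponds to choosing the best time with hindsight. Finally, we bound the effect of time order and describe its computational consequence.

**Proposition 3.1.** *Consider homogeneous subgroups with Gaussian responses.*

*(i) If $\pi_k=1/K$ for all $k$, then $\Gamma\le2K\Gamma_0$. The supremum of $\Gamma/\Gamma_0$ over such models is at least $2K-3$.*

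*(ii) Computing $\Gamma$ from a list of piecewise linear curves and their proportions is NP-hard.*

The results of this subsection are proved in Appendix A.4, using the example in Section 4.1.

## 4. Examples

Both examples have Gaussian responses and equally likely homogeneous subgroups. We take $2\sigma^2=1$. For other variances, every constant is multiplied by $2\sigma^2$.

### 4.1. Case 1: Subgroups that merge

Let $\phi(t)=(1-2t)_+$ and $\psi(t)=(2t-1)_+$. Take the curves $\phi$, $-\phi$ and $lA\psi$ for $l=1,\dots,K-2$, where $A$ is large.

Mass $A^{-2}$ at time 1 separates all pairs except $\pm\phi$. Those two curves also need mass $1/4$ at time 0. Hence

$$\Gamma_0\le\frac1{2K}+\frac1{A^2}.$$

The curves $\pm\phi$ merge at time $1/2$. Constraint (b) for this pair forces $\int\phi^2dw_k\ge1$ in each of the other $K-2$ subgroups, and $\int\phi^2dw_k\ge1/4$ in their own. Therefore

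$$\Gamma\ge\frac{K-2}K+\frac1{2K}=\frac{2K-3}{2K}.$$

When $K=3$, the three curves already differ at time 0. A negligible number of baseline measurements then identifies each subject with probability tending to one. Even so, the ratio $\Gamma/\Gamma_0$ is at least $3-o(1)$ as $A\to\infty$, and this loss is due entirely to the deadline.

### 4.2. Case 2: Four smooth curves

The simulations in [22] use the curves $\cos(2\pi t)$, $1-2e^{-6t}$, $-1.5t$ and $1.5-1.5t$. They are pairwise distinct at both endpoints. Direct substitution shows that the following masses satisfy Corollary 3.1.

| Subgroup | $t=0$ | $t=1/2$ | $t=1$ |
|---|---|---|---|
| 1 | 0 | 0.28 | 0.16 |
| 2 | 0.25 | 0 | 0.13 |
| 3 | 0 | 0 | 0.45 |
| 4 | 0.16 | 0.32 | 0 |

Thus $\Gamma<0.44$.

With $m$ equally spaced visits, the optimal probability of confusing subgroups 2 and 4 is $\exp[-\{1+o(1)\}m\|f_{(2)}-f_{(4)}\|_2^2/4]$. Since $\|f_{(2)}-f_{(4)}\|_2^2<0.753$, that design needs more than $5.3L$ visits per subject asymptotically. This is over twelve times the optimal average.

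## 5. Discussion

We have determined the first-order cost of identifying separated subgroups when visits are scheduled sequentially. The optimal design is generally unbalanced, with both the number and the timing of visits depending on the subject.

Some staggering of enrollment is necessary for adaptation. Compare the Gaussian models $\{\pm\phi\}$ and $\{\pm(\phi+A\psi)\}$. In the first, visits after time $1/2$ are uninformative, so the lower bound applies to the visits in $[0,1/2]$ alone. If all subjects share one clock, the number of those visits has the same distribution in the second model. Yet the optimal constant there is smaller by a factor $A^2$.

The results are asymptotic, and Algorithm 1 is designed to establish attainability. Its third step can be expensive, and its lower-order cost can be large at realistic sample sizes. Measurement errors are assumed independent given the curve, even at a repeated time. Serially dependent measurement errors, overlapping subgroups and the best constant under an equal budget for every subject are not covered.

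## Appendix A: Proofs

### A.1. Preliminaries

The log-partition function is smooth and strictly convex. Hence there is a $B\ge1$ such that, on $\mathcal M$, the function $I$ is $B$-Lipschitz in each argument and

$$\frac{(\mu-\nu)^2}B\le I(\mu,\nu)\le B,\qquad \mathrm{Var}_\mu\Big(\log\frac{p_\nu}{p_\mu}\Big)\le B,\qquad\int\sqrt{p_\mu p_\nu}\ge e^{-B(\mu-\nu)^2}.\tag{A.1}$$

Let $\bar y$ be the clipped mean of $m$ independent draws from $p_\mu$. The Chernoff bound on each side of $\mu$ gives $P\{mI(\bar y,\mu)\ge x\}\le2e^{-x}$. Consequently, for $r>0$ and $0<s<1$,

$$P(|\bar y-\mu|>r)\le2e^{-mr^2/B},\qquad Ee^{smI(\bar y,\mu)}\le\frac2{1-s}.\tag{A.2}$$

By (C1), the curves have a common modulus of continuity $\omega$. Given $0<\gamma\le\min(b,1)$, choose $k_0$ with $\omega(2^{-k_0})\le\gamma/8$. We call the times $l2^{-k_0}$, $1\le l\le2^{k_0}$, *checkpoints*. Put $\beta=16B/\gamma^2$ and $H=2^{k_0}\beta$.

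For rivals $g',g''$, let $d=d(g',g'')$ be the first checkpoint at or after $\tau_\gamma(g',g'')$. Then

$$|g'(d)-g''(d)|\ge3\gamma/4.\tag{A.3}$$

By (A.1), for any $\mu,\mu',\mu''\in\mathcal M$,

$$|\mu'-\mu''|\ge\gamma/2\quad\Longrightarrow\quad\beta\max\{I(\mu,\mu'),I(\mu,\mu'')\}\ge1.\tag{A.4}$$

The plan that puts mass $\beta$ at every checkpoint is therefore admissible with parameter $\gamma/2$. Since $I\le B$, we obtain $1/B\le\Gamma\le H$.

### A.2. Proof of Theorem 3.1

Fix $0<\eta<1/6$. Choose $\gamma\le\min(b,1)$ with $16B\gamma^2\Lambda\le\eta$, and then $r\le\gamma/8$ with $Br\Lambda\le\eta$. Let $\mathcal N\subset\mathcal F$ be a finite $r$-net. Write $W_i=L^{-1}\sum_j\delta_{x_{ij}}$ for the realized schedule of subject $i$.

**Lemma A.1.** *Let $h',h''\in\mathcal N$ be rivals, let $\tau=\tau_\gamma(h',h'')$, and let*

$$E_i(h',h'')=\Big\{\max_{h\in\{h',h''\}}D_{W_i}(f_i,h;\tau)<1-5\eta\Big\}.$$

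*Under the assumptions of Theorem 3.1, $n^{-1}\sum_iP\{E_i(h',h'')\}\to0$.*

*Proof.* Let $\mathcal G_s$ be generated by the seed and the first $s$ responses. All processes are frozen when the study stops, and the argument $\infty$ denotes their final values. Each action is a function of the past, so the likelihood factors over subjects. The curves are therefore conditionally independent given $\mathcal G_s$.

*Step 1: posterior errors.* Let $e_i=1-\max_kP(f_i\in\mathcal F_k\mid\mathcal G_\infty)$. For each permutation of the labels, the errors are conditionally independent, with probabilities at least $e_i$. The exponential Markov inequality gives

$$P(\text{success}\mid\mathcal G_\infty)\le K!\exp\Big(n\varepsilon-\frac12\sum_ie_i\Big).$$

Since $n\varepsilon\ge1$, for every $x>2$ we have

$$P(\text{success})\le P\Big(\sum_ie_i\le xn\varepsilon\Big)+K!\,e^{1-x/2}.$$

It follows that

$$\sum_ie_i=O_p(n\varepsilon).\tag{A.5}$$

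*Step 2: ambiguity persists after the deadline.* Let $\mathcal B',\mathcal B''$ be the closed $r$-balls in $\mathcal F$ around $h',h''$. They have positive $Q$-probability and lie in different subgroups. Let $p_i'(s),p_i''(s)$ be their posterior probabilities for subject $i$, and define

$$V_i(s)=\frac{p_i'(s)p_i''(s)}{p_i'(s)+p_i''(s)}.$$

This lies between $\frac12\min(p_i',p_i'')$ and $\min(p_i',p_i'')$. In particular, $V_i(\infty)\le e_i$.

Let $s_i$ be the last step before subject $i$ is first measured at a time greater than $\tau$, or the final step if this never happens. It is a stopping time, because each action is determined by the preceding data.

Suppose that step $s+1$ measures subject $i$ at a time $x>\tau$. Let $\lambda',\lambda''$ be the predictive densities of the response given $f_i\in\mathcal B'$ and given $f_i\in\mathcal B''$. Put $\bar\lambda=(p_i'\lambda'+p_i''\lambda'')/(p_i'+p_i'')$. Bayes' formula and the Cauchy–Schwarz inequality give

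$$E\{V_i(s+1)\mid\mathcal G_s\}=V_i(s)\int\frac{\lambda'\lambda''}{\bar\lambda}\ge V_i(s)\Big(\int\sqrt{\lambda'\lambda''}\Big)^2\ge V_i(s)e^{-8B\gamma^2}.\tag{A.6}$$

For the last inequality, curves in the two balls differ by at most $\gamma+2r\le2\gamma$ at $x$. We then use (A.1) and the joint concavity of the geometric mean.

*Step 3: few subjects are ambiguous at the deadline.* Put $\theta=\varepsilon^{1-\eta}$ and $A_i=\{V_i(s_i)\ge\theta\}$. Define

$$Z_i=\theta1_{A_i}\prod_{s\ge s_i}\frac{V_i(s+1)}{E\{V_i(s+1)\mid\mathcal G_s\}}.$$

A factor equals one unless subject $i$ is measured at that step. There are at most $\Lambda L$ such steps, so (A.6) and the choice of $\gamma$ yield

$$0\le Z_i\le\varepsilon^{-\eta/2}V_i(\infty)\le\varepsilon^{-\eta/2}e_i.$$

The variable $U_i=Z_i-\theta1_{A_i}$ is the final value of a bounded mean-zero martingale that moves only when subject $i$ is measured. Each step measures one subject, so the $U_i$ are uncorrelated. Also $EU_i^2\le EZ_i^2\le\varepsilon^{-\eta/2}\theta$. Now

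$$\frac1n\sum_i1_{A_i}\le\varepsilon^{\eta/2}\frac{\sum_ie_i}{n\varepsilon}+\frac{|\sum_iU_i|}{n\theta}.$$

The first term is $o_p(1)$ by (A.5). The second has mean square at most $\varepsilon^{\eta/2}/(n\varepsilon)\to0$. The left side is bounded by one, and hence

$$n^{-1}\sum_iP(A_i)\to0.\tag{A.7}$$

*Step 4: insufficient evidence implies ambiguity.* Define

$$\ell_i(g)=\sum_{j:x_{ij}\le\tau}\log\frac{p_{g(x_{ij})}(y_{ij})}{p_{f_i(x_{ij})}(y_{ij})},\qquad\text{so that}\qquad p_i'(s_i)=\frac{\int_{\mathcal B'}e^{\ell_i}dQ}{\int e^{\ell_i}dQ}.$$

Conditionally on all curves, the denominator has expectation at most one. It exceeds $e^{\eta L}$ with probability at most $e^{-\eta L}$.

By Jensen's inequality, the numerator is at least $Q(\mathcal B')e^{\bar\ell_i}$, where $\bar\ell_i$ is the average of $\ell_i$ under $Q(\cdot\mid\mathcal B')$. We can write

$$\bar\ell_i=-L\int D_{W_i}(f_i,g;\tau)\,Q(dg\mid\mathcal B')+R_i.$$

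Conditionally on the curves, $R_i$ is a martingale sum with variance at most $B\Lambda L$. Thus $P(R_i<-\eta L)=O(1/L)$.

On $E_i(h',h'')$, the integrand is at most $1-5\eta+Br\Lambda\le1-4\eta$. Outside an event whose probability tends to zero uniformly in $i$, we therefore have

$$p_i'(s_i)\ge Q(\mathcal B')\varepsilon^{1-2\eta}\ge2\theta$$

for large $n$. The same holds for $p_i''(s_i)$, and then $A_i$ occurs. The lemma follows from (A.7). □

*Proof of Theorem 3.1.* Generate each $y_{ij}$ by applying the quantile function of $p_{f_i(x_{ij})}$ to an independent uniform variable indexed by $(i,j)$. Fix $i$, and condition on the seed, all these uniform variables and all curves except $f_i$. Then $W_i=w_{f_i}$ for a deterministic map $g\mapsto w_g$, and $f_i$ still has distribution $Q$.

This map is a plan. Indeed, replacing $g$ by $g(\cdot\wedge t)$ leaves the study unchanged until subject $i$ is first measured after $t$. By time order, all its visits in $[0,t]$ have been made by then.

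Say that a pair of rivals in $\mathcal N$ is *missed* by $g$ if $E_i(h',h'')$ occurs when $f_i=g$. Form $\tilde w_g$ from $w_g/(1-6\eta)$ by adding mass $\beta$ at each checkpoint that equals $d(h',h'')$ for some missed pair. Whether a pair is missed is determined by $g$ up to its deadline. Hence $\tilde w$ is also a plan.

To check admissibility, take any rivals $g',g''$ and net points $h',h''$ within distance $r$ of them. The net points are rivals too. With $d=d(h',h'')$, (A.3) gives $|g'(d)-g''(d)|\ge\gamma/2$. Therefore

$$\tau_\gamma(h',h'')\le d\le\tau_{\gamma/2}(g',g'').$$

If the pair is missed, (A.4) gives (3.1) for $\tilde w_g$ with parameter $\gamma/2$. Otherwise, the evidence under $w_g$ against one of $g',g''$ by time $d$ is at least $1-5\eta-Br\Lambda\ge1-6\eta$. Again (3.1) holds.

Thus $\int|\tilde w_g|\,Q(dg)\ge\Gamma$. Removing the conditioning gives

$$\Gamma\le\frac{En_i}{(1-6\eta)L}+H\sum_{h',h''}P\{E_i(h',h'')\},$$

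where the sum runs over the finitely many rival pairs in $\mathcal N$. Average over $i$, apply Lemma A.1, and let $\eta\to0$. □

### A.3. Proof of Theorem 3.2

We first convert an admissible plan into a rule that is decisive for all possible data.

**Lemma A.2.** *For every $\eta_0>0$ and all sufficiently large $M$, there is a rule $a^*$ such that*

*(i) inequality (3.3) holds for every $q$ whenever $h',h''\in\mathcal M^{\mathcal T}$ are within $1/M$, on the grid, of a pair of rivals;*

*(ii) $EC_{3/M}(a^*,f)\le\Gamma+\eta_0$.*

*Proof.* Fix $0<\eta<1$. Take a plan $w$, admissible with some $\gamma\le\min(b,1)$, such that $E|w_f|\le\Gamma+\eta$. Use the checkpoints for this $\gamma$.

Let $R\ge2^{k_0}$ be a power of two, and put $t_l=l/R$. Define $v_1(g)=w_g([0,t_1])$ and $v_l(g)=w_g((t_{l-1},t_l])$ for $2\le l\le R$.

Since the curves are continuous, $v_l$ is measurable with respect to their values at dyadic times strictly before $t_l$. We can therefore approximate $(1+3\eta)v_l$ arbitrarily well in $L_1(Q)$ by a nonnegative continuous function $u_l$ of finitely many such values. This follows from martingale convergence and the density of continuous functions. As $\mathcal M$ is compact, $u_l$ is bounded and uniformly continuous.

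Put

$$\Delta(g)=B\sum_l|u_l(g)-(1+3\eta)v_l(g)|+8B\omega(1/R)|w_g|.$$

Choose first $R$ and then the $u_l$ so that $E\Delta(f)\le\eta^2/H$. Because $I$ is bounded and Lipschitz, every checkpoint $d$ and every $h\in\mathcal F$ satisfy

$$\sum_{t_l\le d}u_l(g)I\{g(t_l),h(t_l)\}\ge(1+3\eta)D_{w_g}(g,h;d)-\Delta(g).\tag{A.8}$$

For large $M$, all times used by $u_l$ are grid times strictly before $t_l^-=t_l-2^{-M}$. The rule $a^*$ puts mass $u_l(q)$ at $t_l^-$. The resulting score before checkpoint $d$ is

$$P_d(q,h)=\sum_{t_l\le d}u_l(q)I\{q(t_l^-),h(t_l^-)\}.$$

Declare an *alarm* at $d$ if some rivals $g',g''$ with $d(g',g'')=d$ satisfy

$$\max\{P_d(q,g'),P_d(q,g'')\}<1+\eta.$$

In that case the rule also puts mass $\beta$ at $d$. An alarm depends only on coordinates before $d$. The total mass is bounded independently of $M$, so $a^*$ is a rule for large $M$.

For (i), let $h',h''$ approximate rivals $g',g''$, and put $d=d(g',g'')$. If there is no alarm at $d$, one of the two scores is at least $1+\eta-B/\sqrt M\ge1$. If there is an alarm, then $|h'(d)-h''(d)|\ge3\gamma/4-2/M\ge\gamma/2$, and (A.4) applies.

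For (ii), let $\|q-g\|_{\mathcal T}\le3/M$. For large $M$, uniform continuity gives $\sum_lu_l(q)\le\sum_lu_l(g)+\eta$. It also places $P_d(q,h)$ within $\eta$ of the left side of (A.8). Both bounds are uniform in $g,h,q,d$.

If $g$ satisfies (3.1) and $\Delta(g)\le\eta$, it follows that no such $q$ raises an alarm. Therefore

$$EC_{3/M}(a^*,f)\le E\sum_lu_l(f)+\eta+HP\{\Delta(f)>\eta\}\le(1+3\eta)(\Gamma+\eta)+3\eta.$$

This is at most $\Gamma+\eta_0$ for small $\eta$. □

*Proof of Theorem 3.2.* Throughout, $M_0$ is taken sufficiently large. By (3.4), $J=O(\log L)$ and $M=O(\log\log L)$.

*The pilot.* Let $G$ be the event that $\|\hat f_i-f_i\|_{\mathcal T}\le1/M$ for all $i\le n_*$ and that the pilot curves form a $1/M$-net of $\mathcal F$. For $M\ge B$, the first requirement fails with probability at most $2n_*Je^{-L}$, by (A.2).

For the second, take a maximal subset of $\mathcal F$ with pairwise distances greater than $1/(2M)$. The balls of radius $1/(4M)$ around its points are disjoint, and each has probability at least $\alpha=\alpha(1/(4M))$. The requirement holds if every ball contains a pilot curve. Since $n_*=\lceil e^{L/2}\rceil$, (3.4) gives

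$$P(G^c)\le2n_*Je^{-L}+\alpha^{-1}e^{-n_*\alpha}=O(e^{-L/3}).$$

By compactness, rivals are at distance at least some $b''>b$. The chains in (C2) can all be taken with steps at most some $b'<b$, by routing them through a finite $b/2$-net.

On $G$, pilot vectors from different subgroups are thus at grid distance at least $b''-2\omega(2^{-M})-2/M>b$. Those from the same subgroup are joined by pilot vectors with steps at most $b'+4/M\le b$. Hence $\hat K=K$ and the pilot is labeled correctly. In addition, the rule $a^*$ of Lemma A.2, with $\eta_0=\eta/2$, is decisive for the pilot vectors.

*Classification.* Condition on a pilot in $G$ and on the curve $f$ of another subject. Some pilot vector $h$ with the correct label has $\|h-f\|_{\mathcal T}\le2/M$. Let $\bar y_t$ be the clipped means in step 4, and put

$$\zeta=M^{-1/4},\qquad X=\sum_tm_tI\{\bar y_t,f(t)\}.$$

The Lipschitz property and the bound $\sum_t\hat a_t\le\sqrt M$ give

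$$S_{\hat a}(q,h)\le\frac X{(1+\zeta)L}+3B\zeta^2.$$

If this score is less than one, decisiveness forces a correct assignment. An error therefore implies

$$X\ge(1+\zeta)(1-3B\zeta^2)L\ge(1+\zeta/2)L.$$

Each $m_t$ is fixed before the responses at $t$ are drawn. Applying (A.2) successively with $s=1-\zeta/8$ bounds the error probability by

$$(16/\zeta)^Je^{-(1+\zeta/4)L}=o(\varepsilon).$$

Markov's inequality now shows that the procedure succeeds with probability tending to one.

*Number of measurements.* The pilot uses $n_*J\lceil M^3L\rceil=o(nL)$ measurements. For any other subject, $m_t\ge\sqrt L$ and (A.2) give

$$P(\|q-f\|_{\mathcal T}>1/M)\le2Je^{-\sqrt L/(4BM^2)}=o(M^{-1/2}).$$

Its expected number of visits, given the pilot, is therefore at most

$$(1+\zeta)L\int C_{1/M}(\hat a,g)\,Q(dg)+o(L).\tag{A.9}$$

The cost $C_r(a,g)$ depends on $g$ only through the set $\{q:\|q-g\|_{\mathcal T}\le r\}$. This set is a product of intervals in $\mathcal Y$, so it has at most $|\mathcal Y|^{2J}=e^{o(L)}$ possible values. An empirical distribution on $k$ values, based on $n_*$ draws, has expected $\ell_1$ error at most $(k/n_*)^{1/2}$. Since the costs are at most $\sqrt M$, the variable

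$$\xi=\sup_a\max_{r\in\{1/M,3/M\}}\Big|\frac1{n_*}\sum_{i\le n_*}C_r(a,f_i)-EC_r(a,f)\Big|$$

satisfies $E\xi\to0$.

On $G$ we have $C_{1/M}(a,f_i)\le C_{2/M}(a,\hat f_i)\le C_{3/M}(a,f_i)$ for every rule $a$. Hence

$$\int C_{1/M}(\hat a,g)\,Q(dg)\le\hat C(\hat a)+\xi\le\hat C(a^*)+\xi\le\Gamma+\eta/2+2\xi.$$

The event $G^c$ contributes at most $\sqrt M P(G^c)=o(1)$ to the expectation of the left side. Substituting into (A.9) gives the result, provided that $(1+M_0^{-1/4})(\Gamma+\eta/2)\le\Gamma+\eta$. □

### A.4. Proofs of Corollaries 3.1–3.3 and Proposition 3.1

*Proof of Corollary 3.1.* Constraint (a) is the definition of a plan. As $\gamma\downarrow0$, the intervals $[0,\tau_\gamma(f_{(l)},f_{(l')})]$ increase to $T_{ll'}$. Thus every admissible plan satisfies (b). Conversely, a plan satisfying (b) becomes admissible after multiplication by any number greater than one. This follows from monotone convergence, as there are finitely many constraints.

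To remove the bound on visits, it suffices to consider a subsequence along which $EN=O(nL)$. In Lemma A.1 take $\mathcal N=\mathcal F$, take the balls to be single curves, and replace $[0,\tau]$ by $T_{ll'}$. The bound on visits was used in Steps 3 and 4 of that lemma.

In Step 3, we now have $\lambda'=\lambda''$ after $s_i$. Hence $V_i$ is a bounded martingale from then on, and $Z_i\le e_i$ however many visits are made.

In Step 4, Markov's inequality gives $n^{-1}\sum_iP(n_i>L^{3/2})\to0$. The sum $R_i$, stopped after $L^{3/2}$ visits, has variance at most $BL^{3/2}=o(L^2)$. The conclusion of the lemma is therefore unchanged.

Now condition as in the proof of Theorem 3.1. If some curve misses a pair, the conditional probability of a miss is at least $\min_k\pi_k$. On average over $i$, the probability that any curve misses a pair thus tends to zero. When none does, $w/(1-5\eta)$ satisfies (a) and (b). Hence $\liminf EN/(nL)\ge(1-5\eta)\Gamma$ for every small $\eta$. □

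*Proof of Corollary 3.2.* We have $1/c(g)=\sup_{|w|=1}\inf_hD_w(g,h;1)$, where $h$ ranges over the rivals of $g$. This function is Lipschitz on each subgroup and bounded away from zero. Hence $c$ is continuous.

Fix $\eta>0$. For each $g$, take a feasible measure of mass at most $c(g)+\eta$. Move its mass slightly away from 0 and 1, and multiply it by $1+\eta$. By equicontinuity, the new measure is feasible for all curves in a neighborhood of $g$.

Compactness then gives an $s>0$ and a Borel map $g\mapsto w_g$ with finitely many values. Each $w_g$ is supported in $[s,1-s]$, has mass at most $(1+\eta)\{c(g)+2\eta\}$, and satisfies $D_{w_g}(g,h;1)\ge1$ for every rival $h$ of $g$.

Restriction to $[0,s]$ is a continuous injection on the compact set $\mathcal F$, so its inverse is continuous. Thus $w$ is a plan. By compactness again, there is a $\gamma>0$ such that $\tau_\gamma(g',g'')\ge1-s$ for all rivals. At least one member of each rival pair is a rival of $g$, so the plan is admissible. Letting $\eta\to0$ gives $\Gamma\le\Gamma_0$. □

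*Proof of Corollary 3.3.* For small $\gamma$, every deadline equals one. The divergence $I(\mu,\nu)$ increases as $\nu$ moves away from $\mu$, so the least favorable rival is $v$ or $u$. Admissibility is therefore equivalent to $\int\rho_g\,dw_g\ge1$ almost surely. This also gives the formula for $\Gamma_0$.

The value $g(0)$ determines the subgroup, so $\rho_g(t)$ depends only on $g|_{[0,t]}$. For a stopping time $T$, the plan $w_g=\delta_T/\rho_g(T)$ is admissible.

Conversely, take an admissible plan. For $0<z<1$, let $T_z$ be the first $t$ with $\int_{[0,t]}\rho_g\,dw_g\ge z$, or 1 if there is none. Each $T_z$ is a stopping time. A change of variables gives $\int_0^1\rho_g(T_z)^{-1}dz\le|w_g|$ almost surely. Taking expectations completes the proof. □

*Proof of Proposition 3.1.* (i) Let $w_k$ be feasible for $c(f_{(k)})$, and give every subgroup the measure $W=2\sum_kw_k$. For $l\ne l'$, the symmetry of $I$ gives

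$$\int_{T_{ll'}}I(f_{(l)},f_{(l')})\,dW\ge4.$$

By the triangle inequality in $L_2(W|_{T_{ll'}})$, constraint (b) holds for every $k$. Hence $\Gamma\le2\sum_kc(f_{(k)})=2K\Gamma_0$. For the lower bound, let $A\to\infty$ in Section 4.1.

(ii) We reduce from minimum vertex cover, which is NP-hard [9]. Take $2\sigma^2=1$. Consider a graph with $V$ vertices, edges numbered $e=1,2,\dots$, and minimum cover size $\kappa$. For each vertex $u$, choose a triangular function $\phi_u$ of height one, with disjoint supports in $[0,1/2]$. Let $\psi(t)=(2t-1)_+$.

For each edge $e=\{u,v\}$, include the curves $\phi_u+4e\psi$ and $\phi_v+4e\psi$. Also include the zero curve with proportion $1-1/(4V)$, and divide the remaining proportion equally.

The two curves of an edge agree after time $1/2$. By (b), the measure $w$ assigned to the zero curve must satisfy $\int\phi_u^2dw\ge1$ for at least one endpoint $u$ of every edge. Thus $|w|\ge\kappa$, and $\Gamma\ge\kappa-1/4$.

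Conversely, give every curve unit mass at the peaks belonging to a minimum cover, and mass $1/4$ at time 1. The two curves of an edge take the values 0 and 1 at one of these peaks. Every curve takes one of the same two values there, so (b) holds for this pair. All other pairs differ by at least 4 at time 1, so (b) holds for them too. Hence $|\Gamma-\kappa|\le1/4$, and $\Gamma$ determines $\kappa$. □
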